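\documentclass{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm i}
\newcommand{\GG}{\mathcal G}
\newcommand{\DD}{\mathcal D}

\begin{document}

\title{The number of switchings in opinion dynamics models with discontinuities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In continuous-time bounded confidence models, the vector field jumps when the interaction graph changes. We count these changes. For the Hegselmann--Krause model with $N$ agents in $\R^n$, we prove that every Caratheodory solution has finitely many switching times on $[0,+\infty)$. Their number is at most $N^2(N-1)/4$ for almost every initial condition, and for every initial condition if $n=1$. The cubic order is optimal when $n\geq C\log N$. As a consequence of the upper bound, the state space splits, up to a null set, into finitely many open regions on which the final clusters depend analytically on the initial opinions. Topological interactions behave differently: if each agent follows its nearest neighbor and $n\geq20$, an open set of initial conditions produces a number of switchings that is exponential in $N$.
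\end{abstract}

\section{Introduction and summary of results}

In a bounded confidence model, opinions determine who interacts with whom, and interactions move the opinions. In continuous time, this feedback gives an ordinary differential equation with a discontinuous right-hand side. One would like to picture a solution as a finite chain of classical arcs, each governed by a fixed graph. Event-driven simulations rely on this picture, but the theory of discontinuous equations does not guarantee it. Links can be created and deleted repeatedly, and the switching times could accumulate (Zeno behavior).

For the continuous-time version of the Hegselmann--Krause model \cite{HK} on the line, Blondel, Hendrickx and Tsitsiklis \cite{BHT} proved that, from almost every initial condition, the solution is unique and its switching times have no finite accumulation point. Later works use generalized solutions to establish existence and convergence without following the switchings \cite{CF,TR,PR}. Ceragioli, Frasca, Piccoli and Rossi \cite{CFPR} compare this \emph{metric} model with the \emph{topological} one, in which each agent listens to a fixed number of nearest neighbors; see also \cite{FR}. In both models, solutions are unique for almost every initial condition. Their explanation is that a trajectory which reaches a generic point of a discontinuity surface has to cross it.

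To our knowledge, these results leave two basic questions open. Can a Caratheodory solution of the metric model switch infinitely many times? And how large can the number of switchings be? In discrete time, polynomial bounds follow from the energy lost in each step: the synchronous model stops after $O(N^4)$ steps \cite{Martinsson}, and an asynchronous version switches $O(N^9)$ times on average \cite{EB}. This reasoning fails in continuous time, where the energy lost between two switchings can be arbitrarily small.

We show that a switching has a definite cost in terms of \emph{speed}: the configuration accelerates when a link is created, and also when a link is deleted. This leads to a cubic bound, independent of the dimension. We then construct solutions that attain it up to a constant, in logarithmic dimension, and we show that no polynomial bound of this kind holds for the topological model.

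\subsection{Mathematical models and main results}

Consider $N\geq2$ agents with opinions $x_i\in\R^n$, and write $x=(x_1,\dots,x_N)$. The \emph{metric bounded confidence model} is
\begin{equation}\label{eq:m}
\dot x_i=\sum_{j:\ \|x_j-x_i\|<1}a(\|x_j-x_i\|)(x_j-x_i).
\end{equation}
As in \cite{CFPR}, the function $a:[0,+\infty)\to[0,+\infty)$ is Lipschitz, nondecreasing, and positive on $(0,+\infty)$. By rescaling time we assume $a(1)=1$. We call $a$ \emph{analytic} if $z\mapsto a(\|z\|)$ is real analytic near the closed unit ball of $\R^n$. Let $\lambda$ be the Lipschitz constant of $r\mapsto ra(r)$ on $[0,1]$, and set
\[
B=\frac{\lambda}{4}\,N^2(N-1).
\]
The Hegselmann--Krause model is the case $a\equiv1$, which is analytic and has $\lambda=1$.

The \emph{topological model} with one neighbor and $a\equiv1$ is
\begin{equation}\label{eq:t}
\dot x_i=x_{\Gamma(i)}-x_i,
\end{equation}
where $\Gamma(i)\neq i$ is the agent currently nearest to $i$, with ties resolved in favor of the lower index. In both models, $G(x)$ denotes the interaction graph at $x$.

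\begin{definition}[Switching time]
A time $t_0>0$ is a switching time of a solution $x(\cdot)$ if there is no neighborhood of $t_0$ on which $G(x(t))$ is constant almost everywhere.
\end{definition}

Solutions in the following statements are defined on $[0,+\infty)$. The notions of solution are recalled in Section~\ref{s-basic}.

\begin{theorem}[Finitely many switchings, metric]\label{t-upper}
Consider the model \eqref{eq:m}.
\begin{itemize}
\item[(i)] If $a$ is analytic, then every Caratheodory solution, in any dimension, has finitely many switching times.
\item[(ii)] If $n=1$, then every Caratheodory solution has at most $B$ switching times.
\item[(iii)] For every $n$ and almost every initial condition, the Krasovsky solution is unique, is a Caratheodory solution, and has at most $B$ switching times. Each of them creates or deletes exactly one link.
\end{itemize}
\end{theorem}

The uniqueness in (iii) is known \cite{BHT,PR}; it comes out of our proof as a by-product. There are only $\binom N2$ possible links, so one might expect the true order to be $N^2$. It is not.

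\begin{theorem}[Optimality of the cubic bound]\label{t-lower}
There are absolute constants $c,C>0$ with the following property. For every $a$ as above, every $N\geq C$ and every $n\geq C\log N$, there is a nonempty open set of initial conditions from which every Caratheodory solution of \eqref{eq:m} has at least $cN^3$ switching times.
\end{theorem}

\begin{theorem}[Exponentially many switchings, topological]\label{t-top}
For every $N\geq12$ and $n\geq20$, there is a nonempty open set of initial conditions from which every Caratheodory solution of \eqref{eq:t} has at least $2^{\lfloor N/4\rfloor-3}$ switching times.
\end{theorem}

Caratheodory solutions of \eqref{eq:m} and \eqref{eq:t} exist from every initial condition \cite[Theorem~1]{CFPR}, so these statements are not vacuous.

The bound $B$ is uniform in time and in the initial condition. This lets us describe how the final clusters depend on the initial opinions.

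\begin{corollary}[Structure of the Hegselmann--Krause flow]\label{c-structure}
Consider \eqref{eq:m} with $a\equiv1$, in any dimension.
\begin{itemize}
\item[(i)] Every initial condition admits a Caratheodory solution with at most $N^2(N-1)/4$ switching times.
\item[(ii)] There is a closed null set $Z\subset\R^{nN}$ whose complement has finitely many connected components. On each component the solution is unique, the sequence of graphs and the final partition into clusters are fixed, and $\lim_{t\to+\infty}x(t)$ is an analytic function of $x(0)$.
\item[(iii)] For each bounded set, its points within distance $\eps$ of $Z$ have Lebesgue measure $O(\eps)$ as $\eps\to0$. The constant depends on $n$, $N$ and the set.
\end{itemize}
\end{corollary}

In particular, if the initial condition has a bounded density with compact support, the probability that an error of size $\eps$ can alter the final partition is $O(\eps)$. Table~\ref{tab} lists the bounds and the places where they are proved.

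\begin{table}[ht]
\centering
\begin{tabular}{|l|l|c|c|}
\hline
Model & Initial conditions & Switching times & Section\\
\hline
Metric, $a$ analytic, any $n$ & all & finitely many & \ref{s-zeno}\\
Metric, $n=1$ & all & $\leq B$ & \ref{s-cubic}\\
Metric, any $n$ & almost all & $\leq B$ & \ref{s-cubic}\\
Metric, $N\geq C$, $n\geq C\log N$ & an open set & $\geq cN^3$ & \ref{s-lower}\\
Topological \eqref{eq:t}, $N\geq12$, $n\geq20$ & an open set & $\geq2^{\lfloor N/4\rfloor-3}$ & \ref{s-top}\\
\hline
\end{tabular}
\caption{Number of switching times of Caratheodory solutions.}\label{tab}
\end{table}

Several ingredients have precedents. The gradient structure of \eqref{eq:m} is used in \cite{PR,CFPR}. Monotonicity of the speed along convex gradient flows is classical \cite{Brezis}, and it is used in \cite{STG} to bound the switchings of piecewise constant gradient systems. Analyticity is used against Zeno behavior, for other classes of vector fields, in \cite{Sussmann,CPS}. The potential in Section~\ref{s-gear} is inspired by Whitney's function that is nonconstant on an arc of critical points \cite{Whitney}, and by Nesterov's Chebyshev--Rosenbrock function \cite{Jarre}. Section~\ref{s-top} uses the familiar doubling of frequency obtained by folding a triangular wave.

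\section{Generalized solutions and their speed: definitions and basic facts}\label{s-basic}

A \emph{Caratheodory solution} of $\dot x=f(x)$ is a locally absolutely continuous curve that satisfies the equation at almost every time. A \emph{Krasovsky solution} satisfies instead $\dot x\in\bigcap_{\delta>0}\overline{co}\,\{f(y):\|y-x\|<\delta\}$ at almost every time. Every Caratheodory solution is a Krasovsky solution.

Until Section~\ref{s-top}, $f$ denotes the right-hand side of \eqref{eq:m}, which is bounded. A graph is identified with its set of links $e=\{i,j\}$. We set
\[
\theta_e(x)=\|x_i-x_j\|-1,\qquad \Delta_e=\{\theta_e=0\},\qquad \Delta=\bigcup_e\Delta_e,
\]
so that $G(x)=\{e:\theta_e(x)<0\}$. The model only involves $a$ on $[0,1]$, so we may assume that $a$ is constant on $[2,+\infty)$. For each graph $G$ define
\[
V_G(x)=\sum_{\{i,j\}\in G}\int_1^{\|x_i-x_j\|}ra(r)\,dr,\qquad f_G=-\nabla V_G .
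\]
The fields $f_G$ are globally Lipschitz, and $f(x)=f_{G(x)}(x)$. Each integral is at least $-1/2$, and it is negative exactly for the links of $G(x)$. Therefore
\begin{equation}\label{e-min}
V(x):=V_{G(x)}(x)=\min_GV_G(x),\qquad -\tfrac14N(N-1)\leq V\leq0 .
\end{equation}
Moreover, for $e\notin G$ and $x\in\Delta_e$,
\begin{equation}\label{e-jump}
f_{G\cup\{e\}}(x)=f_G(x)-\nabla\theta_e(x),\qquad \|\nabla\theta_e(x)\|^2=2 .
\end{equation}

\begin{prop}[Dissipation and backward stability]\label{p-basic}
Let $x(\cdot)$ and $y(\cdot)$ be Caratheodory solutions of \eqref{eq:m} on an interval. Then:
\begin{itemize}
\item[(i)] $\int\|\dot x\|^2\,dt\leq N(N-1)/4$;
\item[(ii)] $e^{\lambda Nt}\|x(t)-y(t)\|$ is nondecreasing;
\item[(iii)] $e^{\lambda Nt}\|\dot x(t)\|$ is nondecreasing on the set of times where $\dot x$ exists.
\end{itemize}
\end{prop}

\begin{proof}
For $G=G(x(t))$, the nonnegative function $V_G(x(\cdot))-V(x(\cdot))$ vanishes at $t$. Hence $\frac d{dt}V(x(t))=-\|\dot x(t)\|^2$ almost everywhere, and (i) follows from \eqref{e-min}.

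Let $F(z)=a(\|z\|)z$ for $\|z\|<1$, and $F(z)=0$ otherwise. Then $\lambda z-F(z)=m(\|z\|)z/\|z\|$ with $m$ nonnegative and nondecreasing. Such a radial map is monotone, so $(F(z)-F(z'))\cdot(z-z')\leq\lambda\|z-z'\|^2$. Summing over pairs, with $h=x-y$, we obtain
\[
(f(x)-f(y))\cdot h\geq-\lambda\sum_{i<j}\|h_i-h_j\|^2\geq-\lambda N\|h\|^2 .
\]
This proves (ii). For (iii), take $y=x(\cdot+s)$, divide by $s$, and let $s\to0$.
\end{proof}

\begin{prop}[The graph is eventually constant]\label{p-freeze}
Along every Caratheodory solution of \eqref{eq:m} on $[0,+\infty)$, we have $\dot x(t)\to0$. For large $t$, the graph $G(x(t))$ is a fixed disjoint union of complete graphs.
\end{prop}

\begin{proof}
By Proposition~\ref{p-basic}, $\|\dot x(t)\|^2\leq e^{2\lambda N}\int_t^{t+1}\|\dot x\|^2\to0$. Almost everywhere,
\[
-x\cdot\dot x=\sum_{\{i,j\}\in G(x)}a(\|x_i-x_j\|)\|x_i-x_j\|^2 .
\]
Thus $\|x\|$ is nonincreasing, and the right-hand side tends to zero. So no distance $\|x_i-x_j\|$ lies in $(1/3,1)$ for almost every large $t$, and by continuity for every large $t$. From then on the graph cannot change. Being linked is transitive, because links have length at most $1/3$.
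\end{proof}

\begin{prop}[Switchings increase the speed]\label{p-accel}
Let $x(\cdot)$ be a Caratheodory solution of \eqref{eq:m} with finitely many switching times $t_1,\dots,t_S$ in $(0,T)$. Then
\[
\sum_{s=1}^S\|\dot x(t_s^+)-\dot x(t_s^-)\|^2\leq\|\dot x(T^-)\|^2+2B .
\]
\end{prop}

\begin{proof}
Let $G$ and $G'$ be the graphs before and after $t_s$. By \eqref{e-min}, $V_{G'}-V_G$ is nonnegative along the solution just before $t_s$, and it vanishes at $t_s$. Its left derivative $(f_G-f_{G'})\cdot f_G$ is therefore nonpositive. Equivalently, at $x(t_s)$,
\[
\|f_{G'}\|^2-\|f_G\|^2\geq\|f_{G'}-f_G\|^2 .
\]
Between switchings, $\|\dot x\|^2$ is Lipschitz, and its derivative is at least $-2\lambda N\|\dot x\|^2$ by Proposition~\ref{p-basic}(iii). Hence its jumps add up to at most $\|\dot x(T^-)\|^2+2\lambda N\int_0^T\|\dot x\|^2$. We conclude by Proposition~\ref{p-basic}(i).
\end{proof}

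\section{Upper bounds for the metric model}

Proposition~\ref{p-accel} leaves two difficulties. It presupposes that the switching times are isolated. Also, when several links change at once, their effects on the velocity may cancel.

\subsection{Absence of Zeno solutions}\label{s-zeno}

The next lemma describes a competition in which one class of modes, once it has the lead, keeps it.

\begin{lemma}\label{l-lead}
Let $I$ be $(0,\delta)$ or $(-\delta,0)$, and let $\GG$ be a finite set. Let $t\mapsto G_t\in\GG$ be measurable on $I$, taking each value on a set of positive measure in every neighborhood of $0$. Let $W_G$, $G\in\GG$, be locally Lipschitz functions on $I$. Assume that, outside a null set of times,
\[
W_{G_t}(t)=\max_{G\in\GG}W_G(t),\qquad \dot W_G(t)=|t|^k\big(b_G+c_G\cdot c_{G_t}+o(1)\big)\quad\text{as }t\to0,
\]
where $k\geq0$, the $b_G$ are numbers and the $c_G$ are vectors. Then all the $c_G$ coincide.
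\end{lemma}

\begin{proof}
Let $H$ maximize $E_G=b_G+\frac12\|c_G\|^2$, and let $\mathcal H=\{G:c_G=c_H\}$. After shrinking $I$, for $G\notin\mathcal H$ and almost every $t$ with $G_t\in\mathcal H$ we have
\[
\dot W_H-\dot W_G=|t|^k\big(E_H-E_G+\tfrac12\|c_H-c_G\|^2+o(1)\big)>0 .
\]
Pick such a time $t_1$ with $G_{t_1}=H$. The differences $W_H-W_G$, $G\notin\mathcal H$, are nonnegative at $t_1$, hence positive just after $t_1$. While they are all positive, $G_t\in\mathcal H$ almost everywhere, so they keep increasing. Thus $G_t\in\mathcal H$ for almost every $t>t_1$ in $I$. Since $t_1$ can be taken arbitrarily close to $0$, this gives $\GG=\mathcal H$ for either choice of $I$.
\end{proof}

On the line, the effects of simultaneous changes cannot cancel.

\begin{lemma}\label{l-line}
Let $n=1$ and $\bar x\in\R^N$. If $y,y'$ are close enough to $\bar x$ and $G(y)\neq G(y')$, then $\|f_{G(y')}(\bar x)-f_{G(y)}(\bar x)\|^2\geq2$.
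\end{lemma}

\begin{proof}
The two graphs can only differ in links with $\theta_e(\bar x)=0$. Near $\bar x$ these $\theta_e$ are affine, and their gradients are integer vectors whose entries sum to zero. By \eqref{e-jump}, the vector $v=f_{G(y')}(\bar x)-f_{G(y)}(\bar x)$ is of the same kind. Moreover $v\cdot(y'-y)=\sum|\theta_e(y')-\theta_e(y)|>0$, where the sum runs over the links in which the graphs differ. So $v\neq0$, and $\|v\|^2\geq2$.
\end{proof}

\begin{prop}[No Zeno solutions]\label{p-zeno}
If $n=1$ or $a$ is analytic, every Caratheodory solution of \eqref{eq:m} on $[0,+\infty)$ has finitely many switching times.
\end{prop}

\begin{proof}
By Proposition~\ref{p-freeze}, it is enough to show that switching times do not accumulate at any finite time, from either side. Translate that time to $0$, and let $I$ be $(0,\delta)$ or $(-\delta,0)$. Write $G_t=G(x(t))$. Let $\GG$ be the set of graphs that occur in $I$ with positive measure in every neighborhood of $0$. For small $\delta$ we have $G_t\in\GG$ almost everywhere in $I$.

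\emph{Case $n=1$.} Apply Lemma~\ref{l-lead} with $W_G=-V_G(x(\cdot))$, $k=0$, $b_G=0$ and $c_G=f_G(x(0))$. All these velocities coincide, so $\GG$ is a single graph by Lemma~\ref{l-line}.

\emph{Case of analytic $a$.} The links of a graph $G\in\GG$ have length at most $1$ at $x(0)$, so $V_G$ is analytic near $x(0)$. Fix $G^*\in\GG$, and let $\hat x$ be the analytic integral curve of $f_{G^*}$ with $\hat x(0)=x(0)$. Set
\[
\xi=x-\hat x,\qquad U_G=V_{G^*}-V_G,\qquad d_G(t)=\nabla U_G(\hat x(t))=f_G(\hat x(t))-f_{G^*}(\hat x(t)).
\]
Almost everywhere in $I$,
\begin{equation}\label{e-xi}
\dot\xi=d_{G_t}(t)+O(\|\xi\|).
\end{equation}
We claim that $d_G\equiv0$ for all $G\in\GG$. Otherwise, let $k\geq0$ be the smallest order of vanishing at $0$ of these analytic functions. On $I$ we can write $d_G(t)=|t|^k\tilde c_G(t)$, with $\tilde c_G$ analytic near $0$. The vectors $c_G=\tilde c_G(0)$ are not all equal, since $c_{G^*}=0$ and some $c_G$ is nonzero. By \eqref{e-xi} and Gronwall's inequality,
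\[
\xi=O(|t|^{k+1}),\qquad \dot\xi=|t|^k\big(c_{G_t}+O(|t|)\big).
\]
Taylor's formula gives
\[
U_G(x(t))=U_G(\hat x(t))+|t|^k\,\tilde c_G(t)\cdot\xi(t)+\varrho_G(t),
\]
where $\varrho_G=O(\|\xi\|^2)=O(|t|^{2k+2})$ and $\dot\varrho_G=O(\|\xi\|^2+\|\xi\|\|\dot\xi\|)=O(|t|^{2k+1})$.

By \eqref{e-min}, $U_G(x(t))\geq0$ when $G_t=G$, and $U_G(x(t))\leq0$ when $G_t=G^*$. Both cases occur in $I$ arbitrarily close to $0$. Hence the analytic function $U_G(\hat x(t))$ vanishes to order at least $2k+1$: a term of lower order would impose a strict sign on $U_G(x(t))$. It follows that $W_G(t)=|t|^{-k}U_G(x(t))$ satisfies
\[
\dot W_G=|t|^k\big(b_G+c_G\cdot c_{G_t}+O(|t|)\big)
\]
for suitable constants $b_G$. By \eqref{e-min}, $G_t$ maximizes $W_G(t)$. Lemma~\ref{l-lead} now says that all the $c_G$ coincide, a contradiction.

The claim and \eqref{e-xi} give $\xi\equiv0$ on $I$. Each function $\|x_i-x_j\|^2-1$ thus agrees on $I$ with a function that is analytic at $0$. It either vanishes identically or has a strict sign in $I$ near $0$. So $G_t$ is constant there.
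\end{proof}

This proves Theorem~\ref{t-upper}(i).

\subsection{The cubic bound}\label{s-cubic}

\begin{proof}[Proof of Theorem~\ref{t-upper}(ii)]
By Proposition~\ref{p-zeno}, the number $S$ of switching times is finite. By Lemma~\ref{l-line}, each of them contributes at least $2$ to the sum in Proposition~\ref{p-accel}. Letting $T\to+\infty$ and using Proposition~\ref{p-freeze}, we get $2S\leq2B$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t-upper}(iii)]
Start outside the null set $\Delta$, and follow the classical solution until it hits $\Delta$. Call the hit \emph{simple} if exactly one $\theta_e$ vanishes and its left derivative along the solution is nonzero. By \eqref{e-jump}, changing the status of $e$ preserves the sign of this derivative and increases its modulus by $2$. Near the hitting point, $\theta_e$ is therefore strictly monotone along every Krasovsky solution. The solution continues uniquely on the other side of $\Delta_e$, with a velocity jump of squared norm $2$.

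We repeat this as long as the hits are simple. By Proposition~\ref{p-accel} and the boundedness of $f$, there are only finitely many simple hits. If no other hit occurs, the solution is global and unique, and $S\leq B$ follows as in (ii). It remains to prove that the initial conditions leading to a nonsimple hit form a null set.

Let $Z_0$ be the set of points outside $\Delta$ whose \emph{first} hit is nonsimple. Let $\Phi^G_t$ be the flow of $f_G$, and consider the locally Lipschitz maps
\[
\Psi:\Delta_e\times\R\to\R^{nN},\qquad\Psi(z,t)=\Phi^G_{-t}(z).
\]
Every point of $Z_0$ is of the form $\Psi(z,t)$ for some $G$ and $e$, where either $z$ lies on a second surface $\Delta_{e'}$, or $f_G(z)$ is tangent to $\Delta_e$. Points of the first kind form a null subset of $\Delta_e$, since $\nabla\theta_e$ and $\nabla\theta_{e'}$ are linearly independent. At points of the second kind, the differential of $\Psi$, if it exists, annihilates $(f_G(z),1)$. By the area formula, $Z_0$ is null.

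If a solution has a first nonsimple hit, then $x(q)\in Z_0$ for some rational $q$. By Proposition~\ref{p-basic}(ii), the map $x(q)\mapsto x(0)$ is well defined and Lipschitz. The exceptional initial conditions thus lie in a countable union of Lipschitz images of null sets.
\end{proof}

\subsection{Dependence of the clusters on the initial condition}

We use Wilkie's theorem \cite{Wilkie} that the real field with exponentiation is o-minimal. Call a set \emph{definable} if it is described by a first-order formula involving real constants, sums, products, inequalities and $\exp$. By o-minimality, a definable set has finitely many connected components, and in a definable family of sets their number is uniformly bounded \cite[Chapter~3]{vdD}.

\begin{proof}[Proof of Corollary~\ref{c-structure}]
(i) Approximate the initial condition by points to which Theorem~\ref{t-upper}(iii) applies. Along a subsequence, the sequence of graphs is fixed and the switching times converge in $[0,+\infty]$. The solutions converge locally uniformly to a curve made of at most $B+1$ arcs. Each arc solves $\dot x=f_G(x)$ for some $G$, with $\theta_e\leq0$ for $e\in G$ and $\theta_e\geq0$ for $e\notin G$. Along the linear flow of $f_G$, the squared length of a link of $G$ is analytic and tends to zero, so it equals $1$ only at isolated times. Hence $G(x(t))=G$ almost everywhere on the arc.

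(ii) Fix a sequence $\mathbf G$ of at most $B+1$ graphs. Let $U_{\mathbf G}$ be the set of points outside $\Delta$ whose solution has only simple hits, runs through $\mathbf G$, and ends with complete components whose barycenters are at mutual distances greater than $1$.

In the last phase, each agent moves along a segment toward the barycenter of its component. At a large time $T$, the convex hulls of the components have diameters less than $1$ and mutual distances greater than $1$. This open condition excludes further switchings. On $[0,T]$, the implicit function theorem shows that simple hits persist and depend analytically on $x(0)$. So $U_{\mathbf G}$ is open, and the limit is analytic on it.

Let $Z$ be the complement of the union of these finitely many disjoint open sets. Suppose that a point of $Z\setminus\Delta$ has only simple hits. Then, for large rational $q$, two disjoint groups of agents have barycenters at distance exactly $1$ in $x(q)$. Such configurations form a null set, so $Z$ is null by Proposition~\ref{p-basic}(ii) and the preceding proof.

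Each $f_G$ is a symmetric linear map, so the entries of its flow are linear combinations of real exponentials. Quantifying over the finitely many hitting times shows that $U_{\mathbf G}$ is definable. Hence $Z$ is definable, and its complement has finitely many components.

(iii) Let $Z'$ be the intersection of $Z$ with a large cube, and let $Z^j_\eps=Z'+[-\eps,\eps]^j\times\{0\}^{nN-j}$ for $0<\eps\leq1$. The intersections of these sets with lines parallel to the axes form a definable family. They consist of a uniformly bounded number of points and intervals. By Fubini's theorem, passing from $Z_\eps^j$ to $Z_\eps^{j+1}$ adds measure $O(\eps)$. Since $Z^0_\eps$ is null, $Z_\eps^{nN}$ has measure $O(\eps)$.
\end{proof}

\section{Optimality of the cubic bound}\label{s-lower}

The construction takes place in a very short time, near a configuration with many pairs at distance exactly $1$. At this scale the dynamics has piecewise constant velocities. We first make one agent, the \emph{runner}, perform order $N^2$ switchings against $O(N)$ other agents. Those agents recover their velocities afterwards, so order $N$ runners can use them in turn.

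\subsection{A limit system}

Take points $p_1,\dots,p_N\in\R^d$, not necessarily distinct. We call their distinct values \emph{sites}. A pair $\{i,j\}$ is \emph{critical} if $\|p_i-p_j\|=1$. Assign an \emph{offset} $b_{ij}\in\R$ to each critical pair. The \emph{limit system} for $y_1,\dots,y_N\in\R^d$ is
\begin{equation}\label{e-limit}
\dot y_i=\sum_{j\text{ linked to }i}a(\|p_j-p_i\|)(p_j-p_i),\qquad y_i(0)=0 .
\end{equation}
Pairs with $\|p_i-p_j\|<1$ are always linked, and pairs with $\|p_i-p_j\|>1$ never are. A critical pair is linked when
\[
s_{ij}:=(p_j-p_i)\cdot(y_j-y_i)+b_{ij}<0 .
\]
A \emph{crossing} is a zero of some $s_{ij}$ at which its two one-sided derivatives are nonzero and have the same sign. A solution on a compact interval is \emph{simple} if the $s_{ij}$ have finitely many zeros, all of which are crossings and occur at distinct interior times.

\begin{lemma}[Realization]\label{l-real}
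Assume that \eqref{e-limit} has a simple solution with $S$ crossings. Let $n_1$ be the number of sites, and $n_2$ the number of pairs of sites at distance $1$. Assume that for each such pair $\{p,p'\}$ the matrix $(b_{ij})_{p_i=p,\,p_j=p'}$ has rank at most $4$. Then, for $n\geq d+n_1+4n_2$, there is a nonempty open set of initial conditions from which every Caratheodory solution of \eqref{eq:m} has at least $S$ switching times.
\end{lemma}

\begin{proof}
We first choose vectors $q_i\in\R^{n-d}$. Reserve four coordinates for each pair of sites at distance $1$, nonzero only for agents at those two sites. By factoring the offset matrices, we obtain $q_i\cdot q_j=-b_{ij}$ for all critical pairs. One further coordinate for each site makes all the $\|q_i\|^2$ equal to a common value $\beta$. Thus $\frac12\|q_i-q_j\|^2=\beta+b_{ij}$ for critical pairs.

Introduce the variables $(y_i,y_i')\in\R^d\times\R^{n-d}$ by
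\[
x_i(\eps t)=\big((1-\eps\beta)p_i+\eps y_i(t),\ \sqrt\eps\,q_i+\eps y_i'(t)\big).
\]
Let $\eps\to0$, with $(y,y')$ in a bounded set. Noncritical pairs have the status prescribed in \eqref{e-limit}. For critical pairs, $\theta_{ij}/\eps\to s_{ij}$ in $C^1$. Each field $f_G$ converges uniformly to the corresponding constant field of \eqref{e-limit}, completed by $\dot y'=0$.

Near a crossing of the limit solution, only one $\theta_{ij}$ can vanish, and its derivatives along the two adjacent fields have the same strict sign. A solution that arrives close to the limit solution therefore crosses once and leaves close to it. By induction on the crossings, all $S$ of them persist when $\eps$ and $(y,y')(0)$ are small enough.
\end{proof}

\subsection{A potential with a long gradient line}\label{s-gear}

Fix $L\geq1$ and $d=2L+2$, and identify $\R^d$ with $\C^{L+1}$. We call the coordinate $z_\ell$ of $z=(z_0,\dots,z_L)$ its \emph{level} $\ell$. Gradients and scalar products are the real ones. We write
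\[
|z|_\infty=\max_\ell|z_\ell|,\qquad\zeta_\ell=2^{-\ell}z_\ell,\qquad\Omega=\{z:|\zeta_\ell|<2\text{ for all }\ell\}.
\]
We build a train of gears: $z_\ell$ turns near a circle of radius $2^\ell$, four times as fast as $z_{\ell+1}$. Deviations from this motion are measured by
\[
r_{-1}=|z_0|^2-1,\qquad r_\ell=2^\ell(\zeta_\ell-\zeta_{\ell+1}^4)\quad(0\leq\ell<L),\qquad Q=\frac12\sum_{\ell=-1}^{L-1}|r_\ell|^2 .
\]
Fix a smooth function $\chi:\R\to\R$ with $\chi'(s)=\sqrt{1-s^2}$ on $[0,0.9]$. For $A>0$, define
\[
\Theta=4^L\big(\chi(\operatorname{Im}\zeta_L)-\chi(\operatorname{Re}\zeta_L)\big)+\sum_{\ell=0}^{L-1}4^\ell\operatorname{Im}\big(\zeta_\ell\,\bar\zeta_{\ell+1}^{\,4}\big),\qquad\psi=\Theta-AQ .
\]
The starting point is $z^*$, given by $z^*_\ell=2^\ell\exp(\ii\,4^{L-\ell}\pi/4)$. It satisfies $Q(z^*)=0$.

\begin{lemma}[Gear train]\label{l-gear}
There are absolute constants $A,\nu>0$ with the following property, for every $L\geq1$. Let $z:[0,4^L/10]\to\C^{L+1}$ be Lipschitz, with $|z(0)-z^*|_\infty\leq\nu$. Assume that $|z'-\nabla\psi(z)|_\infty\leq\nu$ at almost every time at which $z\in\Omega$. Then $z_0$ never vanishes, and its argument increases by at least $4^L/30$.
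\end{lemma}

\begin{proof}
Let $\rho>0$ be small and $\nu\leq\rho$. In this proof, implicit constants do not depend on $L,\ell,\rho,A,\nu$. Set $r^*=\max_\ell|r_\ell|$, and consider the tube
\[
\mathcal T=\{z:\ r^*\leq\rho,\ \arg z_L\in[\pi/6,\pi/3]\}.
\]
We work up to the first exit time from $\mathcal T$.

\emph{Step 1: estimates in the tube.} We have $||\zeta_0|-1|\leq\rho$, and $|s^4-1|\geq3|s-1|$ for $s$ near $1$. By induction on $\ell$,
\begin{equation}\label{e-radius}
\big||\zeta_\ell|-1\big|\leq2^{1-\ell}\rho .
\end{equation}
In particular $\mathcal T\subset\Omega$. Writing $\nabla_\ell$ for the gradient in $z_\ell$, we compute
\begin{align*}
\nabla_0\Theta&=\ii\zeta_1^4,\qquad
\nabla_\ell\Theta=2^\ell\ii\big(\zeta_{\ell+1}^4-\zeta_{\ell-1}\bar\zeta_\ell^{\,3}\big)\quad(0<\ell<L),\\
\nabla_L\Theta&=2^L\big(-\chi'(\operatorname{Re}\zeta_L)+\ii\chi'(\operatorname{Im}\zeta_L)-\ii\zeta_{L-1}\bar\zeta_L^{\,3}\big).
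\end{align*}
In $\mathcal T$, both $\zeta_{\ell+1}^4$ and $\zeta_{\ell-1}\bar\zeta_\ell^{\,3}$ equal $\zeta_\ell+O(2^{-\ell}\rho)$. The two terms involving $\chi'$ add up to $\ii\zeta_L+O(2^{-L}\rho)$. Hence
\begin{equation}\label{e-theta}
|\nabla\Theta-(\ii z_0,0,\dots,0)|_\infty=O(\rho).
\end{equation}

\emph{Step 2: the deviations stay small.} We have $dr_{-1}=2\operatorname{Re}(\bar z_0\,dz_0)$ and $dr_\ell=dz_\ell-2\zeta_{\ell+1}^3dz_{\ell+1}$. With $r_L=0$, this gives
\[
\nabla_0Q=r_0+2z_0r_{-1},\qquad\nabla_\ell Q=r_\ell-2\bar\zeta_\ell^{\,3}r_{\ell-1}\quad(1\leq\ell\leq L).
\]
Substituting and using \eqref{e-radius}, we find
\begin{align*}
|dr_{-1}[\nabla Q]-4r_{-1}|&\leq(2+O(\rho))r^*,\\
|dr_\ell[\nabla Q]-5r_\ell|&\leq(4+O(\rho))r^*\qquad(0\leq\ell<L).
\end{align*}
The remaining part $z'+A\nabla Q$ of the velocity is $O(1)$ in $|\cdot|_\infty$. Evaluating at an index that attains $r^*$, we obtain $(r^*)'\leq-\frac A2r^*+C_0$ almost everywhere, with $C_0$ absolute. Choose $A=4C_0/\rho$, and take $\nu$ so small that $r^*(0)=O(\nu)$ is at most $\rho/2$. Then $r^*\leq\rho/2$ persists. Note also that $A|\nabla Q|_\infty=O(1)$.

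\emph{Step 3: the gears turn.} Let $\phi_\ell$ be the continuous argument of $z_\ell$ that starts near $4^{L-\ell}\pi/4$, and let $\Xi=\sum_\ell\phi_\ell$. By \eqref{e-radius},
\[
\nabla_\ell\Xi=\ii z_\ell/|z_\ell|^2=\ii4^{-\ell}z_\ell+O(4^{-\ell}\rho).
\]
The function $Q$ is invariant under the rotations $z_\ell\mapsto\exp(\ii4^{-\ell}s)z_\ell$. So $\nabla Q$ is orthogonal to $(\ii4^{-\ell}z_\ell)_\ell$, and $A\nabla Q\cdot\nabla\Xi=O(\rho)$. Together with \eqref{e-theta} and $\sum_\ell|\nabla_\ell\Xi|=O(1)$, this gives $\Xi'=1+O(\rho)\in[\frac12,2]$.

In the tube, $\phi_\ell-4\phi_{\ell+1}=O(2^{-\ell}\rho)$, so $\phi_\ell=4^{-\ell}\phi_0+O(2^{-\ell}\rho)$. Since $1\leq\sum_\ell4^{-\ell}\leq\frac43$, we conclude that
\[
\tfrac38\tau-O(\rho)\leq\phi_0(\tau)-\phi_0(0)\leq2\tau+O(\rho).
\]
For $\tau\leq4^L/10$ and small $\rho$, it follows that $|\phi_L-\pi/4|\leq\frac15+O(\rho)<\pi/12$. So the curve never leaves $\mathcal T$. At $\tau=4^L/10$, the lower bound is at least $4^L/30$.
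\end{proof}

\subsection{One runner}

A runner $y\in\R^d$ interacts with agents called \emph{posts}. Post $k$ lies in the unit direction $g_k$ and moves away with speed $c_k$ when it is not linked to the runner. For now we also allow an external force $u(t)$:
\begin{equation}\label{e-run}
\dot y=u(t)+\sum_k\sigma_kg_k,\qquad\dot s_k=c_k-\sigma_k-g_k\cdot\dot y,\qquad y(0)=0,\quad s_k(0)=\delta_k .
\end{equation}
Here $\sigma_k=1$ if $s_k<0$, and $\sigma_k=0$ otherwise.

\begin{prop}[A long run]\label{p-run}
For every $L\geq1$ there are unit vectors $g_k\in\R^d$, numbers $\bar c_k\geq3$ and a step function $u:[0,+\infty)\to\Z^d$ with the following properties. The implicit constants are absolute.
\begin{itemize}
\item[(a)] The posts are divided into groups $\ell=0,\dots,L-1$. Group $\ell$ has $O(2^\ell)$ posts, with $\bar c_k=O(2^\ell)$. It uses $O(1)$ directions, all supported on the levels $\ell$ and $\ell+1$.
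\item[(b)] The force $u$ vanishes on $[0,1]$ and for large $t$. It jumps at distinct times $t_j>1$ by vectors $e_j$, each equal to a coordinate vector or its opposite. At most $O(2^\ell)$ of the $e_j$ lie in level $\ell$.
\item[(c)] Whenever $|c_k-\bar c_k|\leq1$ for all $k$, there are $\delta_k>0$, a time $T>\max_jt_j$ and a solution of \eqref{e-run} such that all the $s_k$ are positive outside $(1,T)$. Their zeros are crossings, and occur at distinct times different from the $t_j$. The number of crossings is finite and at least $4^L/100-1$.
\end{itemize}
\end{prop}

\begin{proof}
Fix $A$ and $\nu$ as in Lemma~\ref{l-gear}. Let $K\geq1$ be an integer, to be chosen last, and set $w_\ell=2^\ell K$. Implicit constants in this proof do not depend on $K,L,\ell$.

\emph{Step 1: reduction to functions of one variable.} Powers of linear forms span the space of polynomials. So there is a finite list $\DD$ of unit vectors of $\R^4$ such that every polynomial of degree at most $8$ in $v\in\R^4$ is a sum of polynomials in the single variables $g\cdot v$, $g\in\DD$. Enlarge $\DD$ so that it consists of orthonormal bases, including the standard one. Let $\DD_\ell$ be its copy on the levels $\ell,\ell+1$.

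Choose $\omega^0,\omega^1\in\C$ such that no vector of $\DD$ is orthogonal to $(\omega^0,2\omega^1)$ or to $(\omega^1,2\omega^0)$. Define $\omega\in\C^{L+1}$ by $\omega_\ell=w_\ell\,\omega^{\ell\bmod2}$. After changing the signs of some vectors, $g\cdot\omega/w_\ell$ is bounded below by a positive absolute constant for all $g\in\DD_\ell$.

The $\ell$-th terms of the sums in $\Theta$ and $Q$ are $4^\ell$ times fixed polynomials of degree at most $8$ in $2^{-\ell}(z_\ell,z_{\ell+1})$. Including the terms with $r_{-1}$ and $\chi$, we can write
\[
\psi(z)=\sum_{\ell=0}^{L-1}\sum_{g\in\DD_\ell}4^\ell h_{\ell,g}(2^{-\ell}g\cdot z),\qquad
\|z\|^2=\sum_{\ell=0}^{L-1}\sum_{g\in\DD_\ell}\mu_{\ell,g}(g\cdot z)^2 .
\]
The smooth functions $h_{\ell,g}$ and the positive numbers $\mu_{\ell,g}$ come from finite lists that do not depend on $L$. Indeed, one can take $\mu_{\ell,g}=2/|\DD|$, increased by $1/2$ for the standard vectors of levels $0$ and $L$. Fix an absolute $\gamma>0$ such that all the functions $H_{\ell,g}(s)=\gamma h_{\ell,g}(s)+\frac12\mu_{\ell,g}s^2$ are strictly convex on $[-5,5]$.

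Define $m_{\ell,g}(s)=w_\ell\big(H'_{\ell,g}(s/w_\ell)-H'_{\ell,g}(-5)\big)$ for $|s|\leq5w_\ell$, and extend it continuously by constants. This function is $O(1)$-Lipschitz and grows from $0$ to $O(w_\ell)$. Set
\[
M(z)=\sum_{\ell,g}m_{\ell,g}(g\cdot z)\,g .
\]
Level $\ell$ of $M(z)$ is $O(w_\ell)$. It depends only on the levels $\ell-1,\ell,\ell+1$ of $z$, with Lipschitz constant $O(1)$. For $z\in K\Omega$ we have $|g\cdot z|<5w_\ell$ for $g\in\DD_\ell$, and therefore
\begin{equation}\label{e-M}
M(z)=\gamma K\nabla\psi(z/K)+z-z^\circ,
\end{equation}
where $z^\circ=\sum_{\ell,g}w_\ell H'_{\ell,g}(-5)g$ satisfies $|z^\circ_\ell|=O(w_\ell)$.

\emph{Step 2: the posts.} For each $\ell$, each $g\in\DD_\ell$ and each positive integer in the range of $m_{\ell,g}$, create a post $k$ in group $\ell$ with $g_k=g$. Let $\xi_k\in[-5w_\ell,5w_\ell]$ be the point where $m_{\ell,g}$ takes that integer value. For $k$ in group $\ell$ we have $\sum_{k'}|g_k\cdot g_{k'}|=O(w_\ell)$. So we can take $\bar z$ to be a large absolute multiple of $\omega$ and obtain
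\begin{equation}\label{e-escape}
\bar c_k:=\xi_k+g_k\cdot\bar z\geq3+\sum_{k'}|g_k\cdot g_{k'}| .
\end{equation}
Consider any solution of \eqref{e-run} with $|c_k-\bar c_k|\leq1$ and $\delta_k\in(0,1)$. By \eqref{e-escape}, $\dot s_k\geq1$ whenever $u=0$. If $u$ vanishes on $[0,1]$ and for large $t$, then all the $s_k$ are positive on $[0,1]$ and for large $t$, and $y(1)=0$.

For $t\geq1$, pass to the variables
\[
\tau=\log t,\qquad z=y/t-\bar z .
\]
Integrating \eqref{e-run} gives $|s_k/t-(\xi_k-g_k\cdot z)|\leq3$. Hence the number of linked posts associated with $(\ell,g)$ is $m_{\ell,g}(g\cdot z)+O(1)$. With a prime denoting $d/d\tau$, and the error measured in $|\cdot|_\infty$, we get
\begin{equation}\label{e-log}
z'=\dot y-\bar z-z=u-\bar z-z+M(z)+O(1),\qquad z(0)=-\bar z .
\end{equation}

\emph{Step 3: the force.} Let $\hat z(\tau)$, $0\leq\tau\leq1$, be the affine path from $-\bar z$ to $Kz^*$, and let $J=[1,1+4^L/(10\gamma)]$. As a function of $\tau$, define
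\[
u^*=\hat z'+\bar z+\hat z-M(\hat z)\ \text{ on }(0,1),\qquad u^*=\bar z+z^\circ\ \text{ on }J,\qquad u^*=0\ \text{ elsewhere}.
\]
Level $\ell$ of $u^*$ is $O(w_\ell)$, and it is $O(w_\ell)$-Lipschitz on $(0,1)$. Replace it on $(0,1)$ by a step function with $w_\ell$ equal steps, and round all values to integers. Then split each jump into unit jumps, placed at distinct times in a very short interval contained in $(0,+\infty)\setminus J$. The resulting $u$ has $O(w_\ell)$ jumps in level $\ell$ and is constant on $J$. It satisfies $\int_0^1|u-u^*|_\infty\,d\tau=O(1)$, and $|u-u^*|_\infty\leq1$ on $J$. It does not depend on the $c_k$ or the $\delta_k$.

By \eqref{e-log} and Gronwall's inequality, $|z(1)-Kz^*|_\infty=O(1)$. By \eqref{e-M}, on $J$ we have $z'=\gamma K\nabla\psi(z/K)+O(1)$ while $z\in K\Omega$. We now fix the absolute constant $K$ so large that Lemma~\ref{l-gear} applies to $\tau\mapsto z(1+\tau/\gamma)/K$. Properties (a) and (b) then hold, and the argument of $z_0$ increases on $J$ by at least $4^L/30$.

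On a subinterval of $J$ where no $\sigma_k$ changes, $\dot y$ is constant. By the first equality in \eqref{e-log}, $z_0$ then moves along a segment, so its argument changes by less than $\pi$. There are therefore at least $4^L/(30\pi)-1\geq4^L/100-1$ changes.

\emph{Step 4: choice of the $\delta_k$.} Construct the piecewise affine solution from one event to the next, where an event is a zero of some $s_k$ or a jump of $u$. Suppose that $s_k$ reaches zero and no other event occurs at that time. Its slope is nonzero, and changing $\sigma_k$ increases the modulus of the slope by $2$. So the zero is a crossing. It also strictly increases $\|\dot y\|^2+\sum_k(c_k-\sigma_k)^2$, which takes finitely many values. Thus only finitely many such crossings occur.

It remains to avoid simultaneous events. Fix a rational time $q$ and a sequence of separate events before $q$. Then $s(q)=(s_k(q))_k$ is an affine function of $(\delta_k)_k$. This function is injective, because the events can be traced backward from $s(q)$. A coincidence of the next two events confines $s(q)$ to one of finitely many hyperplanes. So the bad choices of $(\delta_k)_k$ lie in countably many hyperplanes, and any other choice with $\delta_k\in(0,1)$ gives (c).
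\end{proof}

\subsection{Proof of Theorem~\ref{t-lower}}

We build a limit system in which $P$ runners perform the run of Proposition~\ref{p-run} one after another. Additional agents produce the force $u$ and the speeds $c_k$.

\emph{Step 1: the agents.} We place:
\begin{itemize}
\item $P$ runners at the origin;
\item each post $k$ at $g_k$;
\item one \emph{trigger} at $e_j$ for each jump of $u$;
\item $D$ \emph{anchors} at the origin, where $D$ exceeds the total number of posts and triggers by one;
\item some \emph{helpers} at the sites $2g_k$, as specified next.
\end{itemize}
An agent at a site $p$ of the unit sphere is at distance less than $1$ only from agents on that sphere. These permanent links contribute a constant $\beta(p)\leq0$ to its velocity in the direction $p$. Unit vectors supported on disjoint sets of levels are at distance $\sqrt2$. So $|\beta(g_k)|=O(2^\ell)$ for a post in group $\ell$.

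Choose integers $n_k\geq0$, of size $O(2^\ell)$, such that $c_k:=\beta(g_k)+n_k$ is within $1$ of $\bar c_k$. At the site $2g$ place $\max\{n_k:g_k=g\}$ helpers, numbered $h=1,2,\dots$. This site is at distance $1$ from $g$, and at distance greater than $1$ from the rest of the unit sphere.

There are $O(2^L)$ agents other than runners, and $O(L)$ sites. Each site other than the origin is within distance $1$ of $O(1)$ sites. So there are $O(L)$ pairs of sites at distance $1$.

\emph{Step 2: the links.} Let $y,\sigma_k,s_k,\delta_k,T$ be given by Proposition~\ref{p-run}(c) for these $c_k$. Set $T_i=T^{i-1}$ and $S_i=\sum_{m<i}T_m$, for indices $i,m\geq1$. On $[0,T_{P+1}]$ we prescribe the following links between critical pairs, and no others:
\begin{itemize}
\item runner $i$ and post $k$, when $\sigma_k(t/T_i)=1$;
\item runner $i$ and trigger $j$, when $t>T_it_j$;
\item every anchor and every trigger, at all times;
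\item post $k$ and the first $n_k$ helpers at $2g_k$, at all times.
\end{itemize}
Integrate \eqref{e-limit} with these links. The triggers exert the force $u(t/T_i)$ on runner $i$, so its trajectory is $y_i(t)=T_iy(t/T_i)$. It is at rest outside $(T_i,T_{i+1})$. Write $\Sigma_k(t)=\int_0^t\sigma_k$. The displacements of post $k$ in the direction $g_k$, and of trigger $j$ in the direction $e_j$, are
\[
\eta_k(t)=c_kt-\sum_{m=1}^PT_m\Sigma_k(t/T_m),\qquad
\eta_j(t)=-v_jt-\sum_{m=1}^P(t-T_mt_j)^+,
\]
where $v_j=D-\beta(e_j)\geq D$.

\emph{Step 3: the offsets.} We choose offsets for which the signs of the $s_{ij}$ agree with the prescribed links.

For runner $i$ and post $k$, take $b_{ik}=T_i\delta_k+S_i\Sigma_k(T)$. Then $s_{ik}=\eta_k-g_k\cdot y_i+b_{ik}$ equals $T_is_k(t/T_i)$ on $[T_i,T_{i+1}]$. Before this interval, $s_{ik}\geq c_kt+T_i\delta_k>0$. After it, $\dot s_{ik}\geq c_k-1>0$, so $s_{ik}$ stays positive.

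For runner $i$ and trigger $j$, the slope of $s_{ij}=\eta_j-e_j\cdot y_i+b_{ij}$ is always negative, because $\|\dot y_i\|<D$. This function vanishes exactly at $T_it_j$ if we take
\[
b_{ij}=T_i\big(v_jt_j+e_j\cdot y(t_j)\big)+t_j\big((i-1)T_i-S_i\big).
\]

All other critical pairs must keep a fixed status. Let $\Lambda$ be large. For post $k$ and helper $h$ at $2g_k$, take the offset $\Lambda(h-n_k-\frac12)$. Use the same formula, with $0$ in place of $n_k$, for a trigger and a helper. Take $-\Lambda$ for an anchor and a trigger, and $\Lambda$ for every remaining critical pair. The trajectories of Step~2 do not depend on $\Lambda$, so all these signs are correct when $\Lambda$ is large.

We have obtained a simple solution of \eqref{e-limit} with at least $P(4^L/100-1)$ crossings.

\emph{Step 4: conclusion.} Consider an offset matrix whose rows are the agents at the origin. Its columns are linear combinations of four vectors: $(T_i)_i$, $(iT_i)_i$ and $(S_i)_i$, extended by zero on the anchors, and the indicator of the anchors. All other offset matrices have rank at most $2$. Lemma~\ref{l-real} therefore applies for $n\geq C_1L$, with $C_1$ absolute.

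Let $C_22^L$ bound the number of agents other than runners. Given a large $N$, take the largest $L$ with $C_22^L\leq N/2$, and let all the remaining agents be runners. Then $P\geq N/2$ and $2^L>N/(4C_2)$. This gives at least $cN^3$ switching times in every dimension $n\geq C\log N$. \qed

\section{Exponentially many switchings in the topological model}\label{s-top}

In \eqref{eq:t}, a distant agent can follow a group without influencing it. We use this to stack layers of four agents, each of which switches twice as often as the previous one.

\begin{proof}[Proof of Theorem~\ref{t-top}]
Let $L=\lfloor N/4\rfloor-1\geq2$. Label the agents by $(\ell,m)$, with layer $\ell=0,\dots,L$ and type $m=1,\dots,4$. Any remaining agents form an incomplete layer $L+1$. Set $Y(m)=\{1,2\}$ for odd $m$ and $Y(m)=\{3,4\}$ for even $m$. Let $(\alpha_1,\dots,\alpha_4)=(1,-1,0,-2)$ and $\delta=1/100$.

\emph{Step 1: the geometry.} Choose unit vectors $\pi_{\ell,m}\in\R^{20}$, periodic in $\ell$ with period $5$ and orthogonal within each layer, such that
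\[
\pi_{\ell,m}\cdot\pi_{\ell-1,m'}=\begin{cases}\delta&\text{if }m'\in Y(m),\\0&\text{otherwise,}\end{cases}
\qquad\pi_{\ell,m}\cdot\pi_{\ell-2,m'}=\delta\alpha_{m'} .
\]
They exist because the prescribed $20\times20$ Gram matrix is strictly diagonally dominant.

Let $R\to+\infty$ with $N$ fixed, and set $R_\ell=R^{\ell^2}$ and $\eps=1/R$. We use initial conditions with
\begin{equation}\label{e-layers}
x_{\ell,m}=R_\ell\big(\pi_{\ell,m}+o(1)\big).
\end{equation}
The speed of an agent is the distance to its nearest neighbor, which is $O(R_\ell)$ in layer $\ell$. So \eqref{e-layers} persists on $[0,\eps]$.

Let $i=(\ell,m)$ with $\ell\geq1$, and let $j,k$ be the agents of layer $\ell-1$ with types in $Y(m)$, where $j$ has odd type. Their squared distances from $x_i$ are $\|x_i\|^2-2R_\ell R_{\ell-1}(\delta+o(1))$. For the other agents of lower layers, the squared distance is $\|x_i\|^2+o(R_\ell R_{\ell-1})$. For all the remaining agents, it is at least $(2-o(1))\|x_i\|^2$. Hence $\Gamma(i)\in\{j,k\}$. More precisely, $\Gamma(i)=j$ if
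\[
\theta_i:=\big(x_i-\tfrac12(x_j+x_k)\big)\cdot(x_j-x_k)
\]
is positive, and $\Gamma(i)=k$ if it is negative.

By \eqref{e-layers}, $\theta_i=o(R_\ell R_{\ell-1})$. Moving $x_i(0)$ along $x_j(0)-x_k(0)$, one layer after another, we can give $\theta_i(0)$ any prescribed value of this order while preserving \eqref{e-layers}.

\emph{Step 2: the switching functions.} Differentiating along \eqref{eq:t} gives
\begin{align*}
\dot\theta_i={}&-2\theta_i+\big(x_i-\tfrac12(x_j+x_k)\big)\cdot(x_{\Gamma(j)}-x_{\Gamma(k)})\\
&+\big(x_{\Gamma(i)}-\tfrac12(x_{\Gamma(j)}+x_{\Gamma(k)})\big)\cdot(x_j-x_k).
\end{align*}
For $\ell\geq2$, the last term is $O(R_{\ell-1}^2)=o(R_\ell R_{\ell-2})$. The rescaled function $\vartheta_i(s)=2^{\ell-1}\theta_i(\eps s)/(\delta\eps R_\ell R_{\ell-2})$, $0\leq s\leq1$, thus satisfies
\begin{equation}\label{e-vartheta}
\vartheta_i'=-2\eps\vartheta_i+2^{\ell-1}(\alpha_{\Gamma(j)}-\alpha_{\Gamma(k)})+o(1),
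\end{equation}
where $\alpha$ is evaluated at the type of the agent. In layer $1$ we take $\theta_i(0)=\sqrt\eps R_1$. Since $\dot\theta_i=O(R_1)$ there, these agents follow $(0,1)$ or $(0,3)$ throughout $[0,\eps]$.

\emph{Step 3: doubling the frequency.} We define symmetric triangular waves $Z_\ell$, with range $[-1,1]$ and slopes $\pm2^{\ell-1}$. Let $Z_2(s)=2s-1$ on $[0,1]$. Let $Z_{\ell+1}$ increase where $|Z_\ell|>\frac12$ and decrease where $|Z_\ell|<\frac12$. This is consistent, because these two conditions alternate on intervals of length $2^{1-\ell}$.

For $i=(\ell,m)$ with $2\leq\ell\leq L$, prescribe $\vartheta_i(0)=Z_\ell(0)+(-1)^m/2$. We claim that
\begin{equation}\label{e-waves}
\vartheta_i\to Z_\ell+(-1)^m/2\quad\text{uniformly on }[0,1].
\end{equation}
For $\ell=2$, this follows from \eqref{e-vartheta} and $\alpha_1-\alpha_3=1$. Assume it for layer $\ell$, and take $i$ in layer $\ell+1$. The types of $(\Gamma(j),\Gamma(k))$ then converge almost everywhere to
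\[
(1,3)\ \text{ where }Z_\ell>\tfrac12,\qquad(2,3)\ \text{ where }|Z_\ell|<\tfrac12,\qquad(2,4)\ \text{ where }Z_\ell<-\tfrac12 .
\]
The corresponding values of $\alpha_{\Gamma(j)}-\alpha_{\Gamma(k)}$ are $1,-1,1$. Dominated convergence in \eqref{e-vartheta} proves \eqref{e-waves} for layer $\ell+1$.

The function $Z_L-\frac12$ changes sign $2^{L-2}$ times in $(0,1)$. For large $R$, agent $(L,1)$ therefore changes neighbor at least $2^{L-2}=2^{\lfloor N/4\rfloor-3}$ times. The argument applies to any choice of Caratheodory solutions starting in sufficiently small balls, depending on $R$, around the chosen initial conditions. For large $R$, such a ball is the required open set.
\end{proof}

\section{Future directions}

For almost every initial condition, metric interactions allow $O(N^3)$ switchings, and this order is attained from dimension $C\log N$ on. Topological interactions allow exponentially many, already with one neighbor in dimension $20$. The following questions remain open.
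\begin{itemize}
\item What is the optimal order for the metric model in a fixed dimension, and in particular on the line? Our construction uses a number of levels that grows with $N$.
\item For $n\geq2$ and $a\equiv1$, does a cubic bound hold for every Caratheodory solution? For exceptional initial conditions, we have proved that all solutions switch finitely often and that at least one obeys the bound.
\item How many switchings occur for independent random opinions? The open sets in Theorems~\ref{t-lower} and~\ref{t-top} are very small and describe the worst case.
\item Does every Krasovsky solution of the Hegselmann--Krause model have finitely many sliding and nonsliding phases?
\end{itemize}

\end{document}
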